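\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cD}{\mathcal{D}}

\title{Narrow Multi-output Polynomial Networks\\and Factorization Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-output polynomial networks and factorization machines predict $m$ outputs
from a shared set of basis vectors. Blondel, Niculae, Otsuka and Ueda showed that
accuracy $\epsilon$ can be reached with $O(1/\epsilon)$, $O(m/\epsilon)$ or
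$O(m^2/\epsilon)$ basis vectors under the $l_1$, $l_1/l_2$ or $l_1/l_\infty$
penalty. In the last two cases the constraint is exceeded by a factor $\sqrt m$ or
$m$. For smooth losses and bounded inputs, we give a polynomial-time algorithm
that needs $O((m^2/\epsilon)^{1/3})$ basis vectors under the $l_1$ penalty. Under
either group penalty it needs $O(\min\{\epsilon^{-2/3},m\epsilon^{-1/3}\})$ and
exceeds the constraint by $O(\sqrt m)$. The $l_1$ bound is optimal up to a
constant factor for $\epsilon\le m^{-4}$. For the group penalties we prove that,
without regard to computation, the worst-case number of basis vectors is
$\Theta(\min\{\epsilon^{-1/2},(m^2/\epsilon)^{1/3}\})$. We also prove that
exceeding the constraint by $\Theta(\sqrt{m/\log m})$ is necessary and sufficient
for $\mathrm{poly}(m)\,\epsilon^{-1/3}$ basis vectors.
\end{abstract}

\section{Introduction}

Polynomial networks (PNs) \cite{livni} and factorization machines (FMs)
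\cite{rendle} model pairwise feature interactions through a small number of basis
vectors. This number, the \textbf{width}, determines the memory and the prediction
time of the model. One would like to bound it independently of the number of
features and of training samples.

Blondel et al.\ \cite{blondel} extended both models to $m$ outputs that share their
basis vectors. Their main theorem concerns a conditional gradient method that adds
one basis vector per iteration. For a $\beta$-smooth objective, it comes within
$\epsilon$ of the best model of penalty at most $\tau$, using about
$8\tau^2\beta/(\epsilon\nu^2)$ basis vectors and penalty $\tau/\nu$. Here $\nu$ is
the quality of an approximate basis selection step. It is about $1$, $m^{-1/2}$ and
$m^{-1}$ for the $l_1$, $l_1/l_2$ and $l_1/l_\infty$ penalties.

A better selection rule improves $\nu$, but even exact selection leaves a bound of
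order $1/\epsilon$. We show that this order is not the right one.

\textbf{Our contributions.} Let $\kappa$ be the analogue of
$\tau^2\beta/\epsilon$ in which $\beta$ is replaced by its standard upper bound in
terms of the loss and the input norms (see \eqref{eq:kappa}).

1) We replace the constraint set by a \textbf{semidefinite relaxation}, on which the
conditional gradient method needs $O(\kappa)$ iterations whatever the number of
outputs. (\S\ref{sec:relax})

2) We round any point of the relaxation to a narrow model. (\S\ref{sec:algo}) The
width grows like $\kappa^{1/3}$ for fixed $m$. For the group penalties it is also
$O(\kappa^{2/3})$ \textbf{uniformly in $m$} (Theorem \ref{thm:main} and Table
\ref{tab:compare}). (\S\ref{sec:analysis})

3) We determine the \textbf{optimal width} for the group penalties, up to a
constant factor and jointly in $m$ and $\kappa$ (Theorem \ref{thm:width}). We also
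find the smallest constraint violation that is compatible with the exponent $1/3$
(Theorem \ref{thm:norm}). The lower bounds use no complexity assumption.
(\S\ref{sec:analysis})

\begin{table}[t]
\caption{Polynomial-time guarantees, up to constant factors. The bounds of
\cite{blondel} are shown for $\beta$ of the same order as $\bar\beta$; see
\S\ref{sec:background}.}
\label{tab:compare}
\centering
\begin{tabular}{lcccc}
\toprule
& \multicolumn{2}{c}{\cite[Theorem 1]{blondel}} &
\multicolumn{2}{c}{Theorem \ref{thm:main}}\\
Penalty & $\Omega(U)/\tau$ & Width & $\Omega(U)/\tau$ & Width\\
\midrule
$l_1$ & $1$ & $\kappa$ & $1$ & $\min\{\kappa,(m^2\kappa)^{1/3}\}$\\
$l_1/l_2$ & $\sqrt m$ & $m\kappa$ & $\sqrt m$ & $\min\{\kappa^{2/3},m\kappa^{1/3}\}$\\
$l_1/l_\infty$ & $m$ & $m^2\kappa$ & $\sqrt m$ & $\min\{\kappa^{2/3},m\kappa^{1/3}\}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Background and related work}
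\label{sec:background}

\textbf{Notation.} We write $[m]=\{1,\dots,m\}$. The Frobenius, operator and nuclear
norms are $\|\cdot\|_F$, $\|\cdot\|_\op$ and $\|\cdot\|_*$, and
$\sym(X)=(X+X^\T)/2$. A tensor $W=(W_1,\dots,W_m)$ is a list of symmetric
$d\times d$ matrices. For symmetric $A,Y$ and $v\in\R^m$ we put
$Y\otimes v=(v_cY)_{c\in[m]}$ and $W[A]=(\langle A,W_c\rangle)_{c\in[m]}$.

\textbf{Multi-output PNs and FMs.} A model $U$ assigns output weights $u_h\in\R^m$
to finitely many vectors $h$ in the Euclidean unit ball of $\R^d$. Its width is the
number of non-zero $u_h$. Its tensor is $W=\sum_h hh^\T\otimes u_h$, and its output
on $x$ is $W[A(x)]$, where
\[
A(x)=xx^\T\ \text{(PN)}\qquad\text{or}\qquad
A(x)=\tfrac12\big(xx^\T-\diag(x)^2\big)\ \text{(FM)}.
\]
In both cases $\|A(x)\|_F\le\|x\|_2^2$. The three penalties are
$\Omega(U)=\sum_h\|u_h\|_q$ for $q\in\{1,2,\infty\}$. The problem of \cite{blondel} is
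\[
F^\star=\min_{\Omega(U)\le\tau}F(U),\qquad
F(U)=F(W)=\sum_{i=1}^n\ell\big(y_i,W[A(x_i)]\big).
\]
We call $U$ \emph{$\epsilon$-accurate} if $F(U)\le F^\star+\epsilon$. All our results
hold for both PNs and FMs.

\textbf{Smoothness.} We assume that $\ell(y,\cdot)$ is convex and $L$-smooth for
$\|\cdot\|_q$, that is,
$\ell(y,o+z)\le\ell(y,o)+\langle\nabla\ell(y,o),z\rangle+\frac L2\|z\|_q^2$. Put
\begin{equation}
\bar\beta=L\sum_{i=1}^n\|x_i\|_2^4,\qquad
\kappa=\max\{1,\ \tau^2\bar\beta/\epsilon\}.
\label{eq:kappa}
\end{equation}
For an averaged loss on bounded inputs, $\bar\beta$ is bounded independently of $n$
and $d$. The function $F$ is $\bar\beta$-smooth for $\Omega$. We let
$\beta\in(0,\bar\beta]$ be any smoothness constant of $F$ for $\Omega$, as in
\cite{blondel}.

The two constants are comparable in the basic setting of \cite{blondel}: a PN with
the multi-class logistic loss and a constant feature equal to $1$. Restricting $F$
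to the basis vector that selects this feature gives $n$ times the log-sum-exp
function plus a linear term. Hence $\beta\ge nL$ for the least valid $L$, and
$\bar\beta\le\beta\max_i\|x_i\|_2^4$. If the other features lie in the unit ball,
then $\bar\beta\le4\beta$. On other data $\beta$ can be much smaller than
$\bar\beta$, so Theorem \ref{thm:main} also includes a bound in terms of $\beta$.

\textbf{Basis selection.} For the group penalties, selection is a tensor norm
problem. Sampling and covering methods \cite{khot,so,he,guan} give $\nu$ of order
$\sqrt{\log m/m}$. With the theorem of \cite{blondel}, which builds on
\cite{jaggi,bach}, they yield width $O(m\tau^2\beta/(\epsilon\log m))$ and penalty
$O(\tau\sqrt{m/\log m})$. These are the best earlier polynomial-time bounds free of
$n$ and $d$ that we know of.

\textbf{Width bounds.} Bartan and Pilanci \cite{bartan} solve the $l_1$ case exactly
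by semidefinite programming, with width $O(dm)$. Shenouda et al.\ \cite{shenouda}
show that width $\min\{n^2,nm\}$ suffices for an exact $l_1/l_2$ solution. Exact rank
reduction \cite{barvinok,pataki} also depends on $n$. The dimension-free bounds in
\cite{livni,blondel,shenouda} have the order $1/\epsilon$ of Maurey's sampling argument
\cite{pisier}. Makovoz \cite{makovoz} improved that argument by using coverings of the
dictionary, whose size here depends on $d$.

\textbf{Sketching.} For a single matrix, we keep the large eigenvalues and sketch the
rest with random signs. This idea is that of the trace estimator Hutch++
\cite{hutchpp,hutchinson}, and random sketches were used for semidefinite rank
reduction in \cite{soyezhang}. Our concern is with many matrices that must share a
basis under a group penalty.

\section{A semidefinite relaxation of multi-output PNs and FMs}
\label{sec:relax}

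The relaxation has two constraints. The first restricts the output weights to a finite
set of directions. We call $s_1,\dots,s_N\in\R^m$ an \emph{$(\alpha,N)$-frame} if
$\|s_j\|_q\le1$ and every $u\in\R^m$ can be written $u=\sum_ja_js_j$ with
$\sum_j|a_j|\le\alpha\|u\|_q$. The following constructions are standard.

\begin{proposition}[Frames]
\label{prop:frames}
There is a frame, which we call basic, with $(\alpha,N)=(1,m)$ for $q=1$ and with
$\alpha=\sqrt m$, $N<2m$ for $q\in\{2,\infty\}$. For $q\in\{2,\infty\}$ and $m\ge2$
there is also a frame with $\alpha=O(\sqrt{m/\log m})$ and $N=m^{O(1)}$. All of them
can be built in polynomial time.
\end{proposition}

For $q=1$ we always use the basic frame. The first constraint is
\begin{equation}
W=\sum_{j=1}^NY_j\otimes s_j\quad\text{for symmetric $Y_j$ with}\quad
\sum_{j=1}^N\|Y_j\|_*\le\alpha\tau.
\label{eq:R1}
\end{equation}
The second is imposed only for the group penalties, and it records that the slices
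share a basis. It asks for a matrix $M\succeq0$ with $\tr M\le\tau$ and
\begin{equation}
\begin{pmatrix}M&[W_1\cdots W_m]\\{}[W_1\cdots W_m]^\T&\diag(M,\dots,M)\end{pmatrix}\succeq0
\ \ (q=2),\qquad
-M\preceq W_c\preceq M\ \ \forall c\ \ (q=\infty).
\label{eq:R2}
\end{equation}
Let $\cD$ be the set of tensors that satisfy these constraints. It is convex and
compact, and minimizing a linear function over it is a semidefinite program.

\begin{proposition}[Properties of the relaxation]
\label{prop:relax}
The set $\cD$ contains the tensor of every model with $\Omega(U)\le\tau$. After $T\ge1$
iterations on $\cD$, the conditional gradient method returns $W\in\cD$ with
\[
F(W)\le F^\star+\frac{8\tau^2\min\{\bar\beta,\alpha^2\beta\}}{T+2}.
\]
\end{proposition}

Both proofs are in Appendix \ref{app:relax}.

\section{A conditional gradient algorithm with greedy rounding}
\label{sec:algo}

A point of $\cD$ may need many basis vectors. We write it as a narrow tensor plus the
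means of some narrow random tensors. Then we replace each mean by an average of a few
values.

We say that a tensor has \emph{width $k$ and cost $\omega$} if it is given as
$\sum_{r\le k}h_rh_r^\T\otimes v_r$ with $\sum_r\|h_r\|_2^2\|v_r\|_q\le\omega$. After
normalizing the $h_r$, this is a model of width at most $k$ and penalty at most
$\omega$. For unit vectors $a,b$ we have
$4\sym(ab^\T)=(a+b)(a+b)^\T-(a-b)(a-b)^\T$. By scaling, for all $a,b$,
\begin{equation}
\sym(ab^\T)\otimes v\quad\text{has width $2$ and cost }\|a\|_2\|b\|_2\|v\|_q.
\label{eq:polar}
\end{equation}

\textbf{Greedy rounding.} All random variables below have finite support. The
\emph{energy} $\mathcal E(Z)$ of a random tensor $Z$ is the least number such that
\[
\E\|Z[A]\|_q^2\le\mathcal E(Z)\,\|A\|_F^2\quad\text{for all symmetric }A.
\]
Its \emph{noise} is $\mathcal N(Z)=\mathcal E(Z-\E Z)$. The triangle and Jensen
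inequalities give $\mathcal N(Z)\le4\mathcal E(Z)$. To \emph{round $Z$ in $k$ steps}
from a current tensor $W$, repeat the following $k$ times: replace $W$ by
$W+(z-\E Z)/k$, where $z$ is the value of $Z$ that makes $F$ smallest. This replaces
the summand $\E Z$ of $W$ by an average of $k$ values of $Z$.

\begin{lemma}[Rounding]
\label{lem:round}
Rounding $Z$ in $k$ steps increases $F$ by at most $\bar\beta\mathcal N(Z)/(2k)$. If
every value of $Z$ has cost $\omega$, the increase is also at most $2\beta\omega^2/k$.
\end{lemma}

\textbf{Separate directions.} The following sketch is applied to each $Y_j$ in
\eqref{eq:R1}, after its large eigenvalues have been set aside.

\begin{lemma}[Sketch]
\label{lem:sketch}
For symmetric $Y$ and $\|s\|_q\le1$, there is a random tensor with mean $Y\otimes s$
and noise at most $2\|Y\|_\op^2$, whose values have width $2$ and cost $\|Y\|_*$.
\end{lemma}

\textbf{Shared directions.} Treating the $Y_j$ separately spends basis vectors on each
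of the $N$ directions. For large $m$ we use \eqref{eq:R2} instead, and let every basis
vector serve all outputs. The difficulty is to keep the cost and the noise small at the
same time. We do so by splitting the spectrum of $M$ into three ranges.

\begin{lemma}[Shared decomposition]
\label{lem:shared}
Let $q\in\{2,\infty\}$, let $W$ satisfy \eqref{eq:R2}, and let $t\in[m]$. Then
$W=W^0+\sum_{j=1}^5\E Z_j$, where $W^0$ has width $512t^2$, all values of the $Z_j$ have
width $2$, and
\[
\sum_{j=1}^5\mathcal N(Z_j)\le444\,\tau^2/t.
\]
The cost of $W^0$ and the largest costs of the five $Z_j$ add up to at most
$24\sqrt m\,\tau$.
\end{lemma}

The lemmas are proved in Appendices \ref{app:round} and \ref{app:shared}. The complete
procedure is as follows.

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1.}

1. Run $\lceil16\tau^2\min\{\bar\beta,\alpha^2\beta\}/\epsilon\rceil$ conditional
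gradient iterations on $\cD$. Keep $W$ together with its matrices $Y_j$ and $M$.

2. Apply one of the following rules.

\emph{Rule A.} For each eigenpair $(\lambda,h)$ in an orthonormal eigendecomposition of
each $Y_j$, let $Z$ equal $\sign(\lambda)\,\alpha\tau\,hh^\T\otimes s_j$ with probability
$|\lambda|/(\alpha\tau)$. Let $Z=0$ with the remaining probability. Round $Z$ in
$\lceil4\alpha^2\tau^2\beta/\epsilon\rceil$ steps.

\emph{Rule B.} Put $t=\lceil(2\alpha^2N^2\kappa)^{1/3}\rceil$. In each $Y_j$, keep the
eigenvalues of modulus greater than $\alpha\tau/t$. Sketch the remainder by Lemma
\ref{lem:sketch}, and round the sketch in $\lceil t/N\rceil$ steps.

\emph{Rule C.} Put $t=\lceil\kappa^{1/3}\rceil$, assumed to be at most $m$. Apply Lemma
\ref{lem:shared} and round each $Z_j$ in $444t^2$ steps.
\end{minipage}}
\end{center}

We count real arithmetic, evaluations of $\ell$ and $\nabla\ell$, eigendecompositions,
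and linear and semidefinite programs of polynomial size as polynomial-time operations.
All the random tensors have supports of polynomial size. The running time is therefore
polynomial in $n,d,m,N$ and $\kappa$. Rules A and B are deterministic. Rule C makes one
random draw, which is checked and repeated if it fails; the expected number of draws
is at most two.

\section{Analysis of Algorithm 1}
\label{sec:analysis}

Step 1 is $\epsilon/2$-accurate by Proposition \ref{prop:relax}, so what remains is to
bound the loss in rounding. This gives our main result.

\begin{theorem}[Convergence and width of Algorithm 1]
\label{thm:main}
Algorithm 1 performs at most $\lceil16\kappa\rceil$ conditional gradient iterations. With
a suitable choice of rule, it returns an $\epsilon$-accurate model $U$ with either of the
following guarantees.

(a) For each penalty and its $(\alpha,N)$-frame, $\Omega(U)\le\alpha\tau$ and the width is
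at most
\[
\min\Big\{\Big\lceil\frac{4\alpha^2\tau^2\beta}{\epsilon}\Big\rceil,\
12\,(\alpha^2N^2\kappa)^{1/3}\Big\}.
\]

(b) For $q\in\{2,\infty\}$ and the basic frame, $\Omega(U)\le24\sqrt m\,\tau$ and the
width is $O(\kappa^{2/3})$, with an absolute constant.
\end{theorem}

The basic frames give Table \ref{tab:compare}. The first term in (a) uses only the
constant $\beta$ of \cite{blondel}. With the basic frames it recovers the order of their
bound for $q\in\{1,2\}$ and gains a factor $m$ for $q=\infty$. With the larger frames of
Proposition \ref{prop:frames}, part (a) gives
\begin{equation}
\Omega(U)=O\Big(\tau\sqrt{\frac m{\log m}}\Big),\qquad
\text{width}=O\Big(\min\Big\{1+\frac{m\tau^2\beta}{\epsilon\log m},\
m^{O(1)}\kappa^{1/3}\Big\}\Big).
\label{eq:logframe}
\end{equation}
So the new exponent is also available at the penalty given by the best earlier selection
rules. Part (b) is of smaller order than the bound $O(\kappa)$ that exact selection would
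give.

We next ask how narrow a model can be. Fix a penalty and one of the two model types. Let
$k^\star(m,\kappa)$ be the least $k$ such that every problem with $m$ outputs and
$\tau^2\bar\beta/\epsilon\le\kappa$ has an $\epsilon$-accurate model of width at most $k$.
The data, their dimensions and the smooth convex loss are arbitrary. We put no limit on the
penalty of the model or on the time needed to find it.

\begin{theorem}[Optimal width]
\label{thm:width}
For $q\in\{2,\infty\}$, all $m\ge1$ and all $\kappa\ge512$,
\[
k^\star(m,\kappa)=\Theta\big(\min\{\kappa^{1/2},\,(m^2\kappa)^{1/3}\}\big),
\]
with absolute constants. The lower bound also holds for $q=1$.
\end{theorem}

Thus the exponent $1/3$ in Theorem \ref{thm:main} is optimal for all three penalties. For
$q=1$ and $\kappa\ge\max\{m^4,512\}$, Algorithm 1 attains the optimal width up to a constant
and respects the constraint exactly. For the group penalties its width is within a factor
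$O(\sqrt m)$ of $k^\star$, and within $O(m^{1/3})$ when $\kappa\ge m^4$.

The last theorem shows that, under a group penalty, such narrow models must violate the
constraint.

\begin{theorem}[Optimal constraint violation]
\label{thm:norm}
Let $q\in\{2,\infty\}$, $\kappa\ge1024$ and $\alpha\ge1$, with $101\alpha^2\ln\kappa\le m$.
There is a problem with $m$ outputs and $\tau^2\bar\beta/\epsilon\le\kappa$ in which every
$\epsilon$-accurate model with $\Omega(U)\le\alpha\tau$ has width at least
$c_0\sqrt\kappa/\alpha^2$. Here $c_0>0$ is an absolute constant.

Consequently, for any fixed $C_0,\delta>0$, a guarantee of width
$C_0m^{C_0}\kappa^{1/2-\delta}$ and penalty $\alpha(m)\tau$ on all problems requires
$\alpha(m)$ to be at least of order $\sqrt{m/\log m}$.
\end{theorem}

This matches \eqref{eq:logframe}. The three theorems are proved in Appendices
\ref{app:main}--\ref{app:norm}.

\section{Conclusion and future directions}

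Solving a semidefinite relaxation and rounding it lowers the guaranteed width of
multi-output PNs and FMs from order $1/\epsilon$ to order $\epsilon^{-1/3}$. Under the group
penalties, order $\epsilon^{-2/3}$ is possible with no dependence on $m$. The first exponent
is optimal, and so is the constraint violation in \eqref{eq:logframe}.

Two questions remain. We do not know whether the optimal width in Theorem \ref{thm:width}
can be reached in polynomial time for the group penalties, since our construction starts from
an exact solution. Also, our iterations solve semidefinite programs, which cost more than the
eigenvector computations of \cite{blondel}. We claim no practical speed-up, and a first-order
method with the same widths would be useful.

\begin{thebibliography}{99}
\small
\bibitem{abi} N.~Alon, L.~Babai, and A.~Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. \emph{J. Algorithms}, 1986.
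\bibitem{alonnaor} N.~Alon and A.~Naor. Approximating the cut-norm via Grothendieck's inequality. \emph{SIAM J. Comput.}, 2006.
\bibitem{bach} F.~Bach. Breaking the curse of dimensionality with convex neural networks. \emph{JMLR}, 2017.
\bibitem{bartan} B.~Bartan and M.~Pilanci. Neural spectrahedra and semidefinite lifts. arXiv:2101.02429, 2021.
\bibitem{barvinok} A.~Barvinok. Problems of distance geometry and convex properties of quadratic maps. \emph{Discrete Comput. Geom.}, 1995.
\bibitem{bss} J.~Batson, D.~Spielman, and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 2012.
\bibitem{blondel} M.~Blondel, V.~Niculae, T.~Otsuka, and N.~Ueda. Multi-output polynomial networks and factorization machines. In \emph{NIPS}, 2017. arXiv:1705.07603.
\bibitem{bdm} C.~Boutsidis, P.~Drineas, and M.~Magdon-Ismail. Near-optimal column-based matrix reconstruction. \emph{SIAM J. Comput.}, 2014.
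\bibitem{guan} J.~Guan, S.~He, B.~Jiang, and Z.~Li. $\ell_p$-sphere covering and approximating nuclear $p$-norm. arXiv:2307.15616, 2023.
\bibitem{he} S.~He, H.~Hu, B.~Jiang, and Z.~Li. Approximating tensor norms via sphere covering: bridging the gap between primal and dual. arXiv:2302.14219, 2023.
\bibitem{hutchinson} M.~Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. \emph{Comm. Statist. Simulation Comput.}, 1989.
\bibitem{jaggi} M.~Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. In \emph{ICML}, 2013.
\bibitem{kashin} B.~Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Izv. Akad. Nauk SSSR}, 1977.
\bibitem{khot} S.~Khot and A.~Naor. Linear equations modulo 2 and the $L_1$ diameter of convex bodies. \emph{SIAM J. Comput.}, 2008.
\bibitem{lt} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
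\bibitem{livni} R.~Livni, S.~Shalev-Shwartz, and O.~Shamir. On the computational efficiency of training neural networks. In \emph{NIPS}, 2014.
\bibitem{makovoz} Y.~Makovoz. Random approximants and neural networks. \emph{J. Approx. Theory}, 1996.
\bibitem{hutchpp} R.~Meyer, C.~Musco, C.~Musco, and D.~Woodruff. Hutch++: optimal stochastic trace estimation. In \emph{SOSA}, 2021.
\bibitem{pataki} G.~Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. \emph{Math. Oper. Res.}, 1998.
\bibitem{pisier} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--81.
\bibitem{rendle} S.~Rendle. Factorization machines. In \emph{ICDM}, 2010.
\bibitem{shenouda} J.~Shenouda, R.~Parhi, K.~Lee, and R.~Nowak. Variation spaces for multi-output neural networks. \emph{JMLR}, 2024.
\bibitem{so} A.~M.-C.~So. Deterministic approximation algorithms for sphere constrained homogeneous polynomial optimization problems. \emph{Math. Program.}, 2011.
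\bibitem{soyezhang} A.~M.-C.~So, Y.~Ye, and J.~Zhang. A unified theorem on SDP rank reduction. \emph{Math. Oper. Res.}, 2008.
\bibitem{warren} H.~Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. AMS}, 1968.
\end{thebibliography}

\clearpage
\appendix
\begin{center}{\Large\bf Supplementary material}\end{center}

\section{Random sign vectors}

By a \emph{sign vector} we mean a random vector $\xi$ whose entries are uniform on
$\{\pm1\}$ and 4-wise independent. There are explicit ones whose support has size
polynomial in the dimension \cite{abi}. Expanding moments gives $\E\xi\xi^\T=I$ and, for
every vector $a$ and square matrix $X$,
\begin{equation}
\E\langle a,\xi\rangle^4\le3\|a\|_2^4,\qquad
\Var(\xi^\T X\xi)=\sum_{j<l}(X_{jl}+X_{lj})^2\le2\|X\|_F^2.
\label{eq:moments}
\end{equation}
The next lemma is the dual form of Khintchine's inequality. The same idea appears in
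roundings for Grothendieck-type inequalities \cite{alonnaor}.

\begin{lemma}[Bounded coefficients]
\label{lem:psi}
Let $\zeta$ be a random vector with $\E|\langle a,\zeta\rangle|\ge\|a\|_2/\gamma$ for all
$a$. For every $z$ there is a function $\psi_z$ with $|\psi_z|\le\gamma\|z\|_2$ and
$\E[\psi_z(\zeta)\zeta]=z$. It can be found by linear programming. The hypothesis holds with
$\gamma=\sqrt3$ for a sign vector. It holds with $\gamma=3$ and the Frobenius norm for
$\zeta=\xi\eta^\T$, where $\xi,\eta$ are independent sign vectors.
\end{lemma}

\emph{Proof.} The compact convex set $\{\E[\psi(\zeta)\zeta]:|\psi|\le1\}$ has support
function $a\mapsto\E|\langle a,\zeta\rangle|$. It therefore contains the ball of radius
$1/\gamma$. For the two examples, use H\"older's inequality
$\E|f|\ge(\E f^2)^{3/2}/(\E f^4)^{1/2}$ and \eqref{eq:moments}. In the second example, the
latter gives $\E(\xi^\T X\eta)^4\le3\E\|X\eta\|_2^4\le9\|X\|_F^4$. \hfill$\square$

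\section{Proofs}

For a tensor $W$ we write $|W|=\big\|(\|W_c\|_F)_{c\in[m]}\big\|_q$. Then
$\|W[A]\|_q\le|W|\,\|A\|_F$.

\subsection{Frames and the relaxation (Propositions \ref{prop:frames} and \ref{prop:relax})}
\label{app:relax}

\textbf{Basic frames.} For $q\in\{1,2\}$, take the standard basis. For $q=\infty$, let
$N\in[m,2m)$ be a power of two. Let the $s_j$ be the rows of a Hadamard matrix of order $N$,
restricted to $m$ columns. Then $\sum_js_js_j^\T=NI$, so $u=\sum_ja_js_j$ with
$a_j=\langle s_j,u\rangle/N$. By Cauchy--Schwarz,
$\sum_j|a_j|\le\|u\|_2\le\sqrt m\|u\|_\infty$.

\textbf{Larger frames.} By duality, the frame condition says that
$\max_j|\langle s_j,g\rangle|$ is at least $1/\alpha$ times the dual norm of $g$, for every
$g$. For $q=2$, He et al.\ \cite[Section 2.4]{he} explicitly construct $m^{O(1)}$ unit vectors
for which this holds with $\alpha=O(\sqrt{m/\log m})$.

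For $q=\infty$, split $[m]$ into $k=\lceil\log_2m\rceil$ blocks of size at most
$b=\lceil m/k\rceil$. Let $\xi$ be a sign vector in $\R^b$. For each value of $\xi$, take the
$2^k$ vectors that equal $\pm\xi$ on every block, truncated if the block is shorter. If
$g_1,\dots,g_k$ are the blocks of $g$, padded with zeros, then
\[
\max_j|\langle s_j,g\rangle|\ge\E\sum_l|\langle\xi,g_l\rangle|
\ge\sum_l\frac{\|g_l\|_2}{\sqrt3}\ge\frac{\|g\|_1}{\sqrt{3b}}.
\]
This proves Proposition \ref{prop:frames}.

\textbf{Inclusion.} Let $\Omega(U)\le\tau$. Expanding each $u_h$ in the frame gives
\eqref{eq:R1}. The tensor $hh^\T\otimes u_h$ satisfies the matrix inequalities in
\eqref{eq:R2} with $M=\|u_h\|_q\,hh^\T$. For $q=2$ this is because
$\left(\begin{smallmatrix}\|u\|_2&u^\T\\u&\|u\|_2I\end{smallmatrix}\right)\succeq0$.
Summing over $h$ gives \eqref{eq:R2} with $\tr M\le\tau$.

\textbf{A factorization.} Under \eqref{eq:R2}, the range of $W_c$ lies in that of $M$. So
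$W_c=M^{1/2}B_cM^{1/2}$ for a symmetric $B_c$ supported on that range. For $q=2$, taking a
Schur complement gives $\sum_cB_c^2\preceq I$. For $q=\infty$ we have $B_c^2\preceq I$ for all
$c$. In both cases, for every matrix $X$ with $d$ rows,
\begin{equation}
\big\|(\|B_cX\|_F)_{c\in[m]}\big\|_q\le\|X\|_F,\qquad
\sum_cB_c^2\preceq m^{1-2/q}I.
\label{eq:B}
\end{equation}
In particular $|W|\le\|M^{1/2}\|_\op\|M^{1/2}\|_F\le\tau$.

\textbf{Convergence.} We use \cite[Theorem 1]{jaggi}. Suppose that $F$ exceeds its
linearization at $W$ by at most $\gamma^2C_F/2$ at the point $W+\gamma(W'-W)$, for all
$W,W'\in\cD$ and $\gamma\in[0,1]$. That theorem bounds the error after $T$ iterations by
$2C_F/(T+2)$.

By \eqref{eq:R1}, $W'-W$ has cost $2\alpha\tau$, so $C_F=4\alpha^2\tau^2\beta$ is valid. For
$q\in\{2,\infty\}$ we have $|W'-W|\le2\tau$, so $C_F=4\tau^2\bar\beta$ is valid too. For $q=1$
we have $\alpha^2\beta=\beta\le\bar\beta$. Finally, $\min_\cD F\le F^\star$ by the inclusion.
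\hfill$\square$

\subsection{Rounding and sketching (Lemmas \ref{lem:round} and \ref{lem:sketch})}
\label{app:round}

\textbf{Rounding.} Let $W$ be the current tensor and put $\Delta=(Z-\E Z)/k$. Since
$\E\Delta=0$, smoothness of the loss gives
\[
\E F(W+\Delta)\le F(W)+\frac L2\sum_i\E\|\Delta[A(x_i)]\|_q^2
\le F(W)+\frac{\bar\beta\mathcal N(Z)}{2k^2}.
\]
If all values of $Z$ have cost $\omega$, then $\Delta$ has cost $2\omega/k$. Smoothness of $F$
then gives $\E F(W+\Delta)\le F(W)+2\beta\omega^2/k^2$. The best value of $Z$ does at least as
well as the mean. Summing over the $k$ steps proves Lemma \ref{lem:round}.

\textbf{Sketching.} Work in an eigenbasis of $Y$, and let $Y=Y_+-Y_-$ be its decomposition into
positive and negative parts. For a sign vector $\xi$, put $h_\pm=Y_\pm^{1/2}\xi$ and
$Z=(h_+h_+^\T-h_-h_-^\T)\otimes s$. Then $\E Z=Y\otimes s$. Since $Y_\pm$ are diagonal,
$\|h_+\|_2^2+\|h_-\|_2^2=\|Y\|_*$ for every value of $\xi$.

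Also $Z[A]=(\xi^\T X\xi)s$ with $X=Y_+^{1/2}AY_+^{1/2}-Y_-^{1/2}AY_-^{1/2}$. We have
$|X_{jl}|\le\|Y\|_\op|A_{jl}|$, so \eqref{eq:moments} gives $\mathcal N(Z)\le2\|Y\|_\op^2$.
\hfill$\square$

\subsection{The shared decomposition (Lemma \ref{lem:shared})}
\label{app:shared}

By scaling, assume $\tau=1$. Work in an eigenbasis of $M$, with eigenvalues
$\mu_1\ge\mu_2\ge\cdots$, so that $\mu_j\le1/j$. Let $P_1,P_2,P_3$ project onto the coordinates
$j\le t$, $t<j\le m$ and $j>m$; some of these ranges may be empty. Put $M_j=P_jM$. Then
\[
\tr M_j\le1,\qquad\|M_2\|_\op\le1/t,\qquad\|M_3\|_\op\le1/m\le1/t.
\]
Let $W^{jl}$ be the tensor with slices $\sym(P_jW_cP_l)=\sym(M_j^{1/2}B_cM_l^{1/2})$. Then
\begin{equation}
W=W^{11}+2W^{12}+2W^{13}+W^{22}+2W^{23}+W^{33}.
\label{eq:blocks}
\end{equation}
We represent the first term exactly and each of the other five as a mean.

\textbf{The leading block.} We use a Kashin-type system of vectors \cite{kashin}. Draw $K=256t$
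independent vectors $\zeta_1,\dots,\zeta_K$ in the range of $P_1$, with fully independent uniform
$\pm1$ entries. Symmetrization and the contraction principle \cite{lt} give
\[
\E\sup_{\|a\|_2\le1}\Big(\E|\langle a,\zeta_1\rangle|-\frac1K\sum_k|\langle a,\zeta_k\rangle|\Big)
\le2\,\E\Big\|\frac1K\sum_k\zeta_k\Big\|_2\le2\sqrt{t/K}=\frac18.
\]
The supremum is non-negative, so it is at most $1/4$ with probability at least $1/2$. In that
case Lemma \ref{lem:psi} applies with $\gamma=4$ to the uniform distribution on the $\zeta_k$,
because $1/\sqrt3-1/4\ge1/4$. We draw again if one of the linear programs needed below is
infeasible.

For each coordinate $j\le t$, put $z_{jc}=P_1B_ce_j$ and
$v_{jk}=(\psi_{z_{jc}}(\zeta_k))_{c\in[m]}$. By \eqref{eq:B}, $\|v_{jk}\|_q\le4$. Since
$P_1W_cP_1=\sum_{j\le t}\sqrt{\mu_j}\,e_j(M_1^{1/2}z_{jc})^\T$, we obtain
\[
W^{11}=\sum_{j\le t}\sum_{k\le K}\frac{\sqrt{\mu_j}}K
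\sym\big(e_j(M_1^{1/2}\zeta_k)^\T\big)\otimes v_{jk}.
\]
Here $\|M_1^{1/2}\zeta_k\|_2^2=\tr M_1\le1$. By \eqref{eq:polar}, $W^0:=W^{11}$ has width
$2tK=512t^2$ and cost $4\sum_{j\le t}\sqrt{\mu_j}\le4\sqrt t$.

\textbf{The four intermediate blocks.} Let $j\in\{1,2\}$ and $l\in\{2,3\}$. For independent sign
vectors $\xi,\eta\in\R^d$, put
\[
a=P_j\xi,\quad b=M_l^{1/2}\eta,\quad z_c=B_cM_j^{1/2}\xi,\quad v_c=\psi_{z_c}(\eta),\quad
Z=\sym(ab^\T)\otimes v.
\]
Averaging first over $\eta$ gives
$\E[v_c\,ab^\T]=\E[P_j\xi z_c^\T]M_l^{1/2}=M_j^{1/2}B_cM_l^{1/2}$. Thus $\E Z=W^{jl}$.

For every outcome we have $\|a\|_2\le\sqrt m$ and $\|b\|_2\le1$. By \eqref{eq:B} we also have
$\|v\|_q\le\sqrt3\,\|M_j^{1/2}\xi\|_2\le\sqrt3$. So every value of $Z$ has cost $\sqrt{3m}$.
Moreover
\[
\E\|Z[A]\|_q^2\le3\,\E(a^\T Ab)^2=3\|P_jAM_l^{1/2}\|_F^2\le\frac3t\|A\|_F^2.
\]
With the multiplicities in \eqref{eq:blocks}, these four random tensors have total cost
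$7\sqrt{3m}$ and total energy at most $39/t$.

\textbf{The last block.} The range of $P_3$ may have arbitrarily large dimension, so the previous
construction would be too costly. We sample an output direction instead, with a covariance adapted
to $V:=W^{33}$. By \eqref{eq:B}, $|V|\le\|M_3^{1/2}\|_\op\|M_3^{1/2}\|_F\le m^{-1/2}$. Let $G$ be
the Gram matrix $G_{cc'}=\langle V_c,V_{c'}\rangle$, and put
\[
C=m^{-2/q}I+mG.
\]
For independent sign vectors $\xi\in\R^m$ and $\eta\in\R^d$, define
\begin{gather*}
v_c=\psi_{C^{1/2}e_c}(\xi),\qquad w=C^{-1/2}\xi,\qquad B_w=\sum_cw_cB_c,\\
a=M_3^{1/2}B_w\eta,\qquad b=M_3^{1/2}\eta,\qquad Z=\sym(ab^\T)\otimes v.
\end{gather*}
We have $\E[v_cw]=e_c$ and $\E_\eta[ab^\T]=\sum_cw_cV_c$. Hence $\E Z=V$.

To bound the cost, note that $\|C^{1/2}e_c\|_2\le m^{-1/q}+\sqrt m\|V_c\|_F$. So
$\|v\|_q\le2\sqrt3$ for every outcome. From $\E ww^\T=C^{-1}\preceq m^{2/q}I$ and \eqref{eq:B},
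\[
\E B_w^2=\sum_{c,c'}(C^{-1})_{cc'}B_cB_{c'}\preceq m^{2/q}\sum_cB_c^2\preceq mI.
\]
Thus $\E\|a\|_2^2=\tr(M_3\,\E B_w^2)\le m$, while $\|b\|_2\le1$. The cost
$\omega=\|a\|_2\|b\|_2\|v\|_q$ therefore has mean at most $2\sqrt{3m}$.

To bound the energy, write $a^\T Ab=\eta^\T X\eta$ with $X=B_wM_3^{1/2}AM_3^{1/2}$. First,
\[
\E\|X\|_F^2\le m\,\|M_3^{1/2}AM_3^{1/2}\|_F^2\le\|A\|_F^2/m.
\]
Second, $\tr X=\langle w,V[A]\rangle$. The map $A\mapsto C^{-1/2}V[A]$ has squared operator norm
$\|C^{-1/2}GC^{-1/2}\|_\op\le1/m$. So
\[
\E(\tr X)^2=\|C^{-1/2}V[A]\|_2^2\le\|A\|_F^2/m.
\]
By \eqref{eq:moments}, $\E(a^\T Ab)^2\le3\|A\|_F^2/m$. Hence $\mathcal E(Z)\le36/m$.

It remains to make the cost bound hold for every outcome. If $\E\omega=0$, there is nothing to do.
Otherwise put $\rho=\frac12+\omega/(2\E\omega)$. Multiply the probability of each outcome by $\rho$
and divide its value by $\rho$. The mean is unchanged. The energy is now at most $72/m\le72/t$, and
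every value has cost $2\E\omega\le4\sqrt{3m}$.

\textbf{Totals.} The costs add up to at most $4\sqrt t+11\sqrt{3m}\le24\sqrt m$. The energies add up
to at most $111/t$, so the noises add up to at most $444/t$. \hfill$\square$

\subsection{Convergence and width (Theorem \ref{thm:main})}
\label{app:main}

By Proposition \ref{prop:relax}, it suffices that the rounding increase $F$ by at most $\epsilon/2$.

\textbf{Rule A.} Here $\E Z=W$, and all values of $Z$ have width $1$ and cost $\alpha\tau$. The second
bound of Lemma \ref{lem:round} gives an increase of at most $\epsilon/2$. The result has cost
$\alpha\tau$ and width $\lceil4\alpha^2\tau^2\beta/\epsilon\rceil$. If $\alpha^2\kappa\le N$, this width
is at most $5\alpha^2\kappa\le5(\alpha^2N^2\kappa)^{1/3}$, which proves (a) in that case.

\textbf{Rule B.} Suppose $\alpha^2\kappa>N$, so that $t\ge N$. Put $k=\lceil t/N\rceil$. By
\eqref{eq:R1}, at most $t$ eigenvalues are kept in total. Each remainder has operator norm at most
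$\alpha\tau/t$. By Lemmas \ref{lem:round} and \ref{lem:sketch}, the $N$ roundings increase $F$ by at
most
\[
N\cdot\frac{\bar\beta}{2k}\cdot2\Big(\frac{\alpha\tau}t\Big)^2
\le\frac{\alpha^2N^2\tau^2\bar\beta}{t^3}\le\frac\epsilon2.
\]
The cost is $\sum_j\|Y_j\|_*\le\alpha\tau$. The width is at most
$t+2Nk\le5t\le12(\alpha^2N^2\kappa)^{1/3}$. Choosing the better of Rules A and B proves (a).

\textbf{Rule C.} Put $t=\lceil\kappa^{1/3}\rceil$. If $m<t$, then (a) with the basic frame already gives
width $O(m\kappa^{1/3})=O(\kappa^{2/3})$. Otherwise Lemmas \ref{lem:round} and \ref{lem:shared} bound
the increase of $F$ by $\tau^2\bar\beta/(2t^3)\le\epsilon/2$. The cost is $24\sqrt m\,\tau$, and the
width is at most $(512+10\cdot444)t^2$. This proves (b). \hfill$\square$

\subsection{Upper bound on the optimal width (Theorem \ref{thm:width})}

We first approximate an optimal model by $t$ of its own basis vectors, and then sketch the residual.
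The first step is a column selection statement of the kind studied in \cite{bdm}. We prove it by the
barrier method of \cite{bss}.

\begin{lemma}[Selection]
\label{lem:select}
Let $\phi$ be a random vector with $\|\phi\|_2\le1$, and let $t\ge1$ be an integer. There are at most
$t$ values of $\phi$ such that $\E\langle a,\phi\rangle^2\le2\|a\|_2^2/t$ for every $a$ orthogonal to
them.
\end{lemma}

\emph{Proof.} After $j$ choices, let $\phi_j$ be the projection of $\phi$ onto the orthogonal complement
of the chosen values. Put $\Sigma_j=\E\phi_j\phi_j^\T$, as an operator on that complement. We maintain
\[
I-\tfrac j2\Sigma_j\succ0,\qquad\tr\big[\Sigma_j(I-\tfrac j2\Sigma_j)^{-1}\big]\le1.
\]
This holds for $j=0$, and for $j=t$ it implies the lemma. If $\Sigma_j=0$ we stop early.

Otherwise, let $a_l$ be the eigenvalues of $\Sigma_j(I-\frac j2\Sigma_j)^{-1}$. They are at most $1$, so
$Q=(I-\frac{j+1}2\Sigma_j)^{-1}$ is positive definite. The eigenvalues of $\Sigma_jQ$ are
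$b_l=a_l/(1-a_l/2)$. They satisfy $\sum_lb_l\le2$ and $b_l-a_l=a_lb_l/2\le b_l^2/2$. Now
$\E\,\phi_j^\T Q\Sigma_jQ\phi_j=\sum_lb_l^2$ and $\E\,\phi_j^\T Q\phi_j=\sum_lb_l$. So some non-zero
value $f$ of $\phi_j$ satisfies
\[
\frac{f^\T Q\Sigma_jQf}{f^\T Qf}\ge\frac12\sum_lb_l^2.
\]
Choose a corresponding value of $\phi$. The compression of $Q^{-1}$ to $f^\perp$ is
$I-\frac{j+1}2\Sigma_{j+1}$, which is thus positive definite. Its inverse, extended by zero on $f$, is
$Q-Qff^\T Q/(f^\T Qf)$. The new trace is therefore at most
$\sum_l(b_l-b_l^2/2)\le\sum_la_l\le1$. \hfill$\square$

\textbf{The residual.} Let $q\in\{2,\infty\}$. The tensor of an optimal model can be written
$W^\star=\E[hh^\T\otimes v]$ with $\|h\|_2\le1$ and $\|v\|_q\le\tau$, by sampling $h$ in proportion to
$\|u_h\|_q$. Apply Lemma \ref{lem:select} to $\phi=hh^\T$. Projecting every slice of $W^\star$ onto the
span of the chosen matrices gives a tensor of width $t$. Let $R$ be the residual. Then
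\[
\|R_c\|_F^2=\E\big[v_c\langle R_c,hh^\T\rangle\big]\le(\E v_c^2)^{1/2}\sqrt{2/t}\,\|R_c\|_F.
\]
For both values of $q$, this gives $|R|^2\le2\tau^2/t$. We round $R$ in two ways, starting from
$W^\star$.

\textbf{Width $O(\kappa^{1/2})$.} Take $\zeta=\xi\eta^\T$ in Lemma \ref{lem:psi}, and put
$Z=\sym(\zeta)\otimes(\psi_{R_c}(\zeta))_{c\in[m]}$. Then $\E Z=R$ and
$\mathcal E(Z)\le9|R|^2\le18\tau^2/t$. Rounding $Z$ in $t$ steps increases $F$ by at most
$36\tau^2\bar\beta/t^2$. With $t=\lceil6\sqrt\kappa\rceil$ we obtain an $\epsilon$-accurate model of
width at most $3t$.

\textbf{Width $O((m^2\kappa)^{1/3})$.} This is the smaller bound only when $\kappa\ge m^4$, which we
assume. Expand $R=\sum_jY_j\otimes s_j$ in the basic frame. For $q=2$ take $Y_j=R_j$, and for $q=\infty$
take $Y_j=\frac1N\sum_cs_{j,c}R_c$. In both cases $\sum_j\|Y_j\|_F^2\le|R|^2$.

Put $t=\lceil(2N^2\kappa)^{1/3}\rceil\ge N$ and $k=\lceil t/N\rceil$. In each $Y_j$, keep the $k$
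eigenvalues of largest modulus. The remainder has squared operator norm at most $\|Y_j\|_F^2/k$. Sketch
it by Lemma \ref{lem:sketch} and round it in $k$ steps. The total increase of $F$ is at most
\[
\frac{\bar\beta}{k^2}\sum_j\|Y_j\|_F^2\le\frac{2N^2\tau^2\bar\beta}{t^3}\le\epsilon.
\]
The width is at most $t+3Nk\le7t$. \hfill$\square$

\subsection{Lower bound on the optimal width (Theorem \ref{thm:width})}
\label{app:lower}

\textbf{A family of problems.} Put $\|z\|_\circ=\|z\|_2$ for $q\in\{1,2\}$ and
$\|z\|_\circ=\|z\|_2/\sqrt m$ for $q=\infty$. Let $\langle\cdot,\cdot\rangle_\circ$ be the associated
inner product. Since $\|z\|_\circ\le\|z\|_q$, the loss $\ell(y,o)=\frac12\|o-y\|_\circ^2$ has $L=1$.
Take $\tau=1$.

Fix a target tensor $W^\circ$ of cost $1$ and a set $\mathcal P$ of pairs of distinct features. For each
$(j,l)\in\mathcal P$, include the four inputs $(\pm e_j\pm e_l)/\sqrt2$, labeled by the outputs of
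$W^\circ$. Then $F^\star=0$ and $\bar\beta=4|\mathcal P|$.

Write $W(j,l)\in\R^m$ for the vector of $(j,l)$ entries of the slices. Weight the four outputs of $W$ by
the product of the two signs, and average them. The result is $W(j,l)$ for a PN and $W(j,l)/2$ for an FM.
By convexity, in both cases,
\begin{equation}
F(W)\ge\frac12\sum_{(j,l)\in\mathcal P}\|W(j,l)-W^\circ(j,l)\|_\circ^2.
\label{eq:pairs}
\end{equation}

\textbf{A sign array that is far from low rank.} Let $1\le p\le\min\{m,D\}$ be integers. Put $K=D^2p$ and
$k=\lfloor Dp/192\rfloor$. We claim that some $S\in\{\pm1\}^{D\times D\times p}$ has the following
property: every real array $X$ of tensor rank at most $k$ satisfies $S_{jlc}X_{jlc}\le0$ in at least $K/4$
positions.

This is clear for $k=0$. Otherwise we use Warren's theorem \cite{warren}: if $K\ge P$, then $K$ real
polynomials of degree at most $3$ in $P$ variables realize at most $(12eK/P)^P$ sign patterns in
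$\{\pm1\}^K$. The entries of $X$ are such polynomials, with $P=k(2D+p)\le K/64$. So there are at most
$(768e)^{K/64}<e^{K/8}$ patterns. By Hoeffding's inequality, a uniformly random $S$ is within Hamming
distance $K/4$ of a given pattern with probability at most $e^{-K/8}$. Hence some $S$ is farther than $K/4$
from all of them. If $X$ has zero entries, a small generic perturbation of its factors makes them non-zero
and preserves the other signs. The claim follows.

\textbf{The target.} Choose $g_1,\dots,g_p\in\R^m$ that are orthonormal for
$\langle\cdot,\cdot\rangle_\circ$ and have $\|g_c\|_q\le\sqrt2$. The standard basis works for
$q\in\{1,2\}$, and the rescaled discrete cosine basis works for $q=\infty$. Let $S_c$ be the $c$-th slice of
$S$. With $d=2D$, put
\[
W^\circ=\theta\sum_{c=1}^p\begin{pmatrix}0&S_c\\S_c^\T&0\end{pmatrix}\otimes g_c,\qquad
\theta=\frac1{2\sqrt2\,pD^{3/2}},\qquad\mathcal P=\{(j,D+l):j,l\in[D]\}.
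\]
Each block matrix has nuclear norm $2\|S_c\|_*\le2D^{3/2}$, so $W^\circ$ has cost $1$.

If $W$ has width $k$, the array $X_{jlc}=\langle W(j,D+l),g_c\rangle_\circ$ has rank at most $k$. The claim,
Bessel's inequality and \eqref{eq:pairs} give $F(W)\ge K\theta^2/8=1/(64pD)$. So for $\epsilon=1/(128pD)$,
every $\epsilon$-accurate model has width greater than $Dp/192$. For this problem
$\tau^2\bar\beta/\epsilon=512pD^3$.

\textbf{Choice of parameters.} Let $D_0=\lfloor(\kappa/512)^{1/4}\rfloor\ge1$. If $m\ge D_0$, take
$p=D=D_0$, so that $Dp$ is of order $\kappa^{1/2}$. Otherwise take $p=m$ and
$D=\lfloor(\kappa/(512m))^{1/3}\rfloor\ge D_0$, so that $Dp$ is of order $(m^2\kappa)^{1/3}$. In both cases
$512pD^3\le\kappa$. \hfill$\square$

\textbf{Comparison with bounds in terms of $\beta$.} For FMs, \eqref{eq:pairs} is an equality, and it follows
that these problems are smooth with $\beta=1$. They need width of order $Dp$, which is of order
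$\tau^2\beta/\epsilon$. So no general bound in terms of $m$ and $\tau^2\beta/\epsilon$ alone can improve the
exponent of \cite{blondel}. This is why the new bounds are stated with $\bar\beta$.

\subsection{Optimal constraint violation (Theorem \ref{thm:norm})}
\label{app:norm}

Put $D=\lfloor\sqrt\kappa/32\rfloor\ge1$ and $p=\lceil100\alpha^2\rceil\le101\alpha^2$. The hypothesis gives
$(2D)^p\le\kappa^p\le e^m$.

\textbf{Output directions that are hard to share.} Draw $D$ independent uniform vectors in $\{\pm1\}^m$. A sum
$f$ of $p$ independent signs satisfies $\E\exp(f^2/(4p))\le\sqrt2$. So a fixed signed sum of $p$ distinct drawn
vectors has squared Euclidean norm above $6pm$ with probability at most $2^{m/2}e^{-3m/2}$. There are at most
$(2D)^p\le e^m$ such sums, and $(2/e)^{m/2}<1$. Hence for some draw none of them exceeds this bound.

Scale these vectors by $m^{-1/q}$ and call them $g_1,\dots,g_D$. They satisfy $\|g_j\|_q=\|g_j\|_\circ=1$. Every
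signed sum of $p$ of them has $\|\cdot\|_\circ$ norm at most $\sqrt{6p}$.

Say that $v\in\R^m$ \emph{serves} $j$ if $|\langle v,g_j\rangle_\circ|>\|v\|_\circ/(4\alpha)$. If $v$ served $p$
indices, Cauchy--Schwarz would give $p/(4\alpha)<\sqrt{6p}$, that is, $p<96\alpha^2$. So every vector serves fewer
than $p$ indices.

\textbf{The target.} Use the family of Appendix \ref{app:lower}, with
\[
W^\circ=\frac1D\sum_{j=1}^D\sym(e_je_{D+j}^\T)\otimes g_j,\qquad\mathcal P=\{(j,D+j):j\in[D]\}.
\]
By \eqref{eq:polar} this target has cost $1$. Its relevant entries are $W^\circ(j,D+j)=g_j/(2D)$.

Let $W=\sum_{r\le k}h_rh_r^\T\otimes v_r$ have cost $\alpha$, with $k\le D/(2p)$. The set $J$ of indices served by no
$v_r$ has at least $D/2$ elements. Since $\sum_j|h_{r,j}h_{r,D+j}|\le\|h_r\|_2^2/2$,
\[
\sum_{j\in J}\langle W(j,D+j),g_j\rangle_\circ
\le\sum_r\frac{\|h_r\|_2^2}2\cdot\frac{\|v_r\|_\circ}{4\alpha}\le\frac18.
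\]
The same sum for $W^\circ$ is at least $1/4$. Hence
$\sum_j\|W(j,D+j)-W^\circ(j,D+j)\|_\circ\ge1/8$. Cauchy--Schwarz and \eqref{eq:pairs} then give $F(W)\ge1/(128D)$.

Take $\epsilon=1/(256D)$, so that $\tau^2\bar\beta/\epsilon=1024D^2\le\kappa$. Every $\epsilon$-accurate model of penalty
at most $\alpha$ has width greater than $D/(2p)\ge\sqrt\kappa/(64\cdot202\,\alpha^2)$. This proves the first assertion.

\textbf{The consequence.} We may assume $\alpha(m)\ge1$. Take $\kappa=m^{(C_0+2)/\delta}$ with $m$ large. The guaranteed
width is then $C_0\sqrt\kappa/m^2$. If $101\alpha(m)^2\ln\kappa\le m$, the first assertion requires width at least
$c_0\sqrt\kappa/m$, a contradiction for large $m$. Therefore $\alpha(m)^2>\delta m/(101(C_0+2)\ln m)$. \hfill$\square$

\end{document}
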